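# Differentially Private Covariance up to Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the covariance matrices of several classes can be released under differential privacy when they only have to be correct up to a common rotation. The dimension $d$ then drops out of the error. Under zCDP, a simple algorithm has Frobenius error $O\big((\sum_j\min(\lambda_j^2,\,j/n^2))^{1/2}\big)$, where the $\lambda_j$ are the eigenvalues of all the classes. This is $O(n^{-1/3})$ for every $d$, against $\tilde O(d^{1/4}/\sqrt n)$ in a fixed frame. Already for two classes, the algorithm is optimal up to a constant factor, for every upper bound on the spectrum and in every unitarily invariant norm. We also find the optimal error under pure-DP and the optimal worst-case error for higher moments.

## 1 Introduction

Each of $n$ individuals holds a vector $X_i$ in the unit ball $\mathcal B_d\subset\mathbb R^d$ and a label $y_i\in[K]$, both private. The covariance matrix of class $k$ is $\Sigma_k=\frac1n\sum_{i:y_i=k}X_iX_i^T$, and we write $\mathrm{tr}=\sum_k\mathrm{tr}[\Sigma_k]\le1$.

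Dong, Liang and Yi [DLY22] estimate a covariance matrix by privatizing its eigenvalues and its eigenvectors separately. In their MNIST experiment they do so digit by digit. Their Frobenius error is $\tilde O(d^{1/4}\sqrt{\mathrm{tr}}/\sqrt n+\sqrt d/n)$, and they point out that no algorithm has utility once $d$ is much larger than $n^2$. This limit comes from the eigenvectors. At most $n$ eigenvalues are nonzero, so their eigenvalue step can be run with error $O(n^{-1/2})$ in any dimension.

The eigenvalues are what remains of one covariance matrix when the coordinate frame is forgotten. With several classes much more remains: the angles between their principal subspaces, the variance of one class that the components of another explain, and the spectrum of every contrast $\Sigma_1-a\Sigma_2$. For learned embeddings and kernel features, individual coordinates often carry no meaning, and such quantities are the ones of interest.

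What does it cost to release all of them at once? We ask for $\widetilde\Sigma_1,\dots,\widetilde\Sigma_K$ that make
$$\min_{U\in O(d)}\Big(\sum_k\|\widetilde\Sigma_k-U\Sigma_kU^T\|_F^2\Big)^{1/2}\tag{1}$$
small, with the same orthogonal matrix $U$ for all classes. This introduction uses concentrated differential privacy (zCDP), and treats the privacy parameter, $K$ and a small failure probability as constants. Section 6 covers pure-DP.

### 1.1 A Spectrum-sensitive Algorithm

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of all the $\Sigma_k$, pooled into one list. In a fixed frame, Gaussian noise followed by thresholding has error of the order of the $\ell_2$ norm of the sequence $\min(\lambda_j,\sqrt d/n)$. Our algorithm makes (1) of the order of the $\ell_2$ norm of
$$\min\big(\lambda_j,\ \sqrt j/n\big),\qquad j=1,2,\dots\tag{2}$$
Thus the $j$th eigenvalue pays for dimension $j$ instead of dimension $d$. The same output satisfies the corresponding bound in every unitarily invariant norm. For example, data of rank $r$ have Frobenius error $O(r/n)$. If $\lambda_j\le j^{-a}$ with $a>1$, the error is $O(n^{-(2a-1)/(2a+1)})$.

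The algorithm shrinks each matrix to low rank, moves the results into a small space by a random isometry that it keeps secret, and adds noise there. The subspace spanned by the data is never estimated. Only the Gram matrix and the labels are used, so the algorithm also runs in polynomial time on infinite-dimensional kernel features.

**Consequences for the worst case.** Since $\lambda_j\le\mathrm{tr}/j$, the Frobenius error is $O(\mathrm{tr}^{2/3}/n^{1/3})$. The worst-case bound in [DLY22] has a corner at $d=n^{2/3}$, where $d/n$ gives way to $d^{1/4}/\sqrt n$. Up to rotation, the error stops growing at exactly this corner. The table gives the worst-case bounds for large $d$.

| | Fixed frame | One class, up to rotation | Two or more classes, up to rotation (this paper) |
|---|---|---|---|
| zCDP, Frobenius | $\tilde O(d^{1/4}/\sqrt n)$ [DLY22] | $O(n^{-1/2})$ | $\Theta(n^{-1/3})$ |
| zCDP, operator | $O(\sqrt d/n)$ [DTTZ14] | $\tilde O(1/n)$ | $\Theta(n^{-2/3})$ |
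| pure-DP, Frobenius | $O(\sqrt{d/n})$ [Nik23] | $O(n^{-1/2})$ | $\Theta(n^{-1/4})$ |
| pure-DP, operator | $O(d/n)$ [dN25] | $\tilde O(1/n)$ | $\Theta(n^{-1/2})$ |

The one-class column is what independent noise on the top $n$ eigenvalues gives [ADK+19, DLY22].

### 1.2 A Matching Lower Bound

Suppose we are promised any upper bound on the pooled spectrum. We show that every private algorithm has, on some dataset obeying it, an error at least a constant times the norm of (2). This holds in every unitarily invariant norm, and also under approximate-DP. So a second class makes the problem polynomially harder, while further classes leave the worst-case rate for large $d$ unchanged.

The difficulty is that the rotation in (1) might absorb the error. To prevent this, we fill two classes with fixed records that encode a quantum expander. Every rotation that nearly preserves both classes is then close to $\pm I$. The fixed records thus act as a coordinate frame, in which a fingerprinting argument can be run.

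## 2 Related Work

Covariance estimation in a fixed frame has been studied through the Gaussian mechanism [DTTZ14], iterative eigenvector sampling [ADK+19], the projection mechanism [NTZ13, Nik23], and the separation of eigenvalues from eigenvectors [DLY22]. Under pure-DP, d'Orsi and Novikov [dN25] analyzed noise calibrated to the nuclear norm. With McKelvie [dNM26], they obtained optimal trace-sensitive bounds in all Schatten norms. All these bounds grow polynomially with $d$ until they become trivial. Our final denoising step is the usual eigenvalue thresholding from this line of work.

Privacy up to a symmetry has been studied for anonymized histograms [HRMS10, Sur19, Man22], graphons [BCS15] and shapes [SBRS22]. Anonymized histograms are the case of (1) with one class whose records are basis vectors. We know of no earlier treatment of (1) for $K\ge2$, where sorting no longer provides a canonical form.

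The usual way to remove $d$ is a public random projection to $m$ dimensions [KKMM13]. In operator norm, its distortion is of order $m^{-1/2}$ even on rank-one data, and the noise is of order $\sqrt m/n$. These balance at $n^{-1/2}$, short of $n^{-2/3}$. The same heuristic does suggest the worst-case Frobenius exponent $1/3$, but not the bound (2). Our embedding depends on the data and has no distortion.

The block matrices in our lower bound are a robust form of a classical device, which shows that classifying pairs of self-adjoint matrices is as hard as classifying arbitrary tuples [KS80]. Lemma 8 is a standard fingerprinting argument [BUV14, DSS+15], with many mean estimation problems placed in an off-diagonal block as in [BUV14, Nik23, dNM26].

## 3 Preliminaries

### 3.1 Differential Privacy

Two datasets are neighbors if they differ in one record $(X_i,y_i)$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Pure-DP is the case $\delta=0$. The mechanism is $\rho$-zCDP if $D_\alpha(P\|P')\le\rho\alpha$ for all $\alpha>1$. We use these standard facts [BS16, MT07].

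- Privacy parameters add under adaptive composition, and $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP.
- Gaussian noise of scale $s$ on a query of $\ell_2$-sensitivity $\Delta$ gives $\frac{\Delta^2}{2s^2}$-zCDP.
- If a cost $\kappa$ has sensitivity 1, drawing $m$ with probability proportional to $e^{-\varepsilon\kappa(m)/2}$ is $\varepsilon$-DP.
- For datasets differing in $h$ records, $\rho$ becomes $h^2\rho$, and $(\varepsilon,\delta)$ becomes $(h\varepsilon,he^{h\varepsilon}\delta)$.

We assume $\rho,\varepsilon\le1$, and put $\sigma=1/\sqrt\rho$ or $\sigma=1/\varepsilon$ as appropriate. Unnumbered $C,c$ are positive absolute constants that may change from line to line.

### 3.2 Norms and Spectra

From now on we work with $S_k=n\Sigma_k$, so all errors are multiplied by $n$. A tuple $\mathbf S=(S_1,\dots,S_K)$ is identified with the block-diagonal matrix $S_1\oplus\dots\oplus S_K$. Its eigenvalues are $\mu_j=n\lambda_j$, continued by zeros. We write $s_j(A)$ for the singular values of $A$, and $A_+$ for the positive part of a symmetric $A$.

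Let $\|\cdot\|_\Phi$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\|(1,0,\dots)\|_\Phi=1$. It is monotone in the absolute values of the entries. Applied to singular values, such norms give all unitarily invariant norms, including the Frobenius, operator and nuclear norms $\|\cdot\|_F,\|\cdot\|_{op},\|\cdot\|_*$. Our error measure is the pseudometric
$$\mathrm{dist}_\Phi(\mathbf A,\mathbf B)=\min_{U\in O(d)}\|\mathbf A-U\cdot\mathbf B\|_\Phi,\qquad U\cdot\mathbf B=(UB_kU^T)_k .$$

Put $\omega_j=\sigma\sqrt j$, except in Section 6, where $\omega_j=\sigma j$. For a spectrum $\mu$, define
$$r_j=\min(\mu_j,\omega_j),\qquad\theta=\max_jr_j=r_{j^*},\qquad\nu_j=\min(\mu_j,\theta).$$

**Lemma 1.** $\|r\|_\Phi\le\|\nu\|_\Phi\le4\|r\|_\Phi$.

*Proof.* Clearly $r_j\le\nu_j$. For $j\ge j^*/2$ we have $\omega_j\ge\theta/2$, so $\nu_j\le2r_j$. The first $j^*$ entries of $\nu$ all equal $\theta$. Hence the part of $\nu$ with $j<j^*/2$ has norm at most that of the rest. ∎

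**Lemma 2** (cf. [ADK+19, DLY22]). For every index set $J$, the sum $\sum_{j\in J}\mu_j$ has sensitivity at most 1.

*Proof.* Inserting a record adds to $\mathbf S$ a positive semidefinite matrix of trace at most 1. No eigenvalue decreases, and their total increases by at most 1. Two neighbors arise from the same $n-1$ records by one insertion each. ∎

### 3.3 Random Matrices and Expanders

**Lemma 3** ([Ver18, Sections 4.4 and 7.3]). An $N\times N$ matrix $G$ of independent standard Gaussians satisfies $\|G\|_{op}\le2\sqrt N+\sqrt{2\log(1/\beta)}$ with probability at least $1-\beta$. A $p\times p$ matrix $Z$ of independent uniform signs satisfies $\Pr[\|Z\|_{op}>C(\sqrt p+t)]\le2e^{-t^2}$.

Gross and Eisert [GE08] construct, for every odd $q$, eight $q\times q$ unitary matrices $U_j$ such that $\|\frac18\sum_jU_jVU_j^*\|_F\le\lambda_0\|V\|_F$ for all traceless $V$. Here $\lambda_0<1$ is an absolute constant. We need a real version.

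**Lemma 4.** For every odd $q$ there are real $q\times q$ matrices $B_1,\dots,B_{16}$ of operator norm at most 1 such that every real $V$ satisfies
$$\big\|V-\tfrac{\mathrm{tr}[V]}qI\big\|_F\le C\sum_j\|VB_j-B_jV\|_F .$$

*Proof.* Take the real and imaginary parts of the $U_j$. Then $(1-\lambda_0)$ times the left side is at most $\|V-\frac18\sum_jU_jVU_j^*\|_F\le\frac18\sum_j\|VU_j-U_jV\|_F$. ∎

## 4 Spectrum-sensitive Algorithm

The Gaussian mechanism adds noise in all $d$ dimensions because it must hide the subspace in which the data lie. A secret random isometry hides that subspace at no cost.

**Lemma 5.** Suppose each dataset determines a subspace $\mathcal V\subseteq\mathbb R^d$ and a tuple $\mathbf T$ of matrices or tensors over $\mathcal V$. Suppose that $\dim(\mathcal V+\mathcal V')\le N$ and $\|\mathbf T-\mathbf T'\|_F\le\Delta$ for all neighbors. Let $Q:\mathcal V\to\mathbb R^N$ be a uniformly random linear isometry. Then releasing $Q\cdot\mathbf T$ with Gaussian noise of scale $s$ on every entry, without releasing $Q$, is $\frac{\Delta^2}{2s^2}$-zCDP.

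*Proof.* Fix two neighbors, and let $\bar Q$ be a uniformly random isometry from $\mathcal V+\mathcal V'$ to $\mathbb R^N$. Its restrictions to $\mathcal V$ and $\mathcal V'$ have $O(N)$-invariant laws, so they are uniform. We may therefore use $\bar Q$ in both runs.

Given $\bar Q$, the two outputs are Gaussians whose means are at distance $\|\mathbf T-\mathbf T'\|_F$. Their Rényi divergence of order $\alpha$ is at most $\alpha\Delta^2/(2s^2)$. Since $\exp((\alpha-1)D_\alpha)$ is jointly convex, the bound survives averaging over $\bar Q$. ∎

We next need a low-rank approximation with small sensitivity. Keeping the top $m$ eigenvectors is unstable, so we shrink all eigenvalues by a common amount instead. The amount is an average of eigenvalues, which makes it stable:
$$\tau=\frac1m\sum_{j=m+1}^{2m}\mu_j,\qquad T_k=(S_k-\tau I)_+ .\tag{3}$$

**Lemma 6.** The tuple $\mathbf T$ has rank less than $2m$, and satisfies $0\preceq\mathbf T\preceq\mathbf S$ and $\|\mathbf S-\mathbf T\|_{op}\le\mu_{m+1}$. For neighbors, $\|\mathbf T-\mathbf T'\|_F\le3$.

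*Proof.* The first claims follow from $\mu_{2m}\le\tau\le\mu_{m+1}$. For the last, assume $\tau\ge\tau'$. Lemma 2 gives $\tau-\tau'\le1/m$. The map $A\mapsto A_+$ is the projection onto a convex set, so it does not increase Frobenius distances. Fewer than $2m$ eigenvalues of $\mathbf S'$ exceed $\tau'$. Therefore
$$\|\mathbf T-\mathbf T'\|_F\le\|\mathbf S-\mathbf S'\|_F+\|(\mathbf S'-\tau I)_+-(\mathbf S'-\tau'I)_+\|_F\le\sqrt2+\frac{\sqrt{2m}}m\le3.\qquad∎$$

**Algorithm 1: RotateCov**

*Input:* labeled data, privacy parameter $\rho$, failure probability $\beta$.

1. Draw $m\in[n]$ with probability proportional to $e^{-\kappa(m)/(4\sigma)}$, where $\kappa(m)=\mu_{m+1}+\omega_m$. Set $N=\min(4m,d)$.
2. Compute $\mathbf T$ by (3). Let $\mathcal V\subseteq\mathbb R^d$ be the sum of the ranges of the $T_k$.
3. Draw a uniformly random isometry $Q:\mathcal V\to\mathbb R^N$.
4. Set $Y_k=QT_kQ^T+3\sigma(G_k+G_k^T)/2$, where the $G_k$ are independent standard Gaussian matrices.
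5. Set $\zeta=3\sigma\big(2\sqrt N+\sqrt{2\log(2K/\beta)}\big)$. Return $\widetilde S_k=(Y_k-\zeta I)_+$ for $k\in[K]$.

The outputs are $N\times N$, and we regard them as padded with zeros.

**Theorem 1.** RotateCov is $\rho$-zCDP. For every dataset, with probability at least $1-\beta$, there is a $U\in O(d)$ such that for all $\Phi$,
$$\|\widetilde{\mathbf S}-U\cdot\mathbf S\|_\Phi\le2\big\|(\min(\mu_j,\bar\theta))_j\big\|_\Phi,\qquad\bar\theta=C\big(\theta+\sigma\log(2K/\beta)\big).$$
In particular, $\mathrm{dist}_\Phi(\widetilde{\mathbf S},\mathbf S)\le C\log(2K/\beta)\,\|r\|_\Phi$.

*Proof.* By Lemma 2, step 1 is $\frac1{2\sigma}$-DP, hence $\frac\rho8$-zCDP. Given $m$, the remaining steps are $\frac\rho2$-zCDP by Lemmas 5 and 6.

Let $\kappa^*=\min_m\kappa(m)$, and let $m_0\ge1$ be least with $\mu_{m_0+1}\le\omega_{m_0+1}$. Then $m_0\le n$ and $\mu_{m_0+1}\le\theta$. Either $m_0=1$, or $\omega_{m_0}=r_{m_0}\le\theta$. So $\kappa^*\le2\theta+\sigma$. The random $m$ satisfies
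$$\mathbf E\,e^{\kappa(m)/(8\sigma)}\le e^{\kappa^*/(4\sigma)}\sum_{m\ge1}e^{-\sqrt m/8}\le128\,e^{\kappa^*/(4\sigma)}.$$
Hence $\kappa(m)\le2\kappa^*+8\sigma\log(256/\beta)$ with probability at least $1-\beta/2$. By Lemma 3, with probability at least $1-\beta/2$, all $K$ noise matrices have operator norm at most $\zeta$. Assume both events.

Extend $Q$ to some $U\in O(d)$, and put $\mathbf D=\widetilde{\mathbf S}-U\cdot\mathbf S$. Since $Y_k\succeq-\zeta I$, step 5 moves $Y_k$ by at most $\zeta$ in operator norm. Thus
$$\|\mathbf D\|_{op}\le\mu_{m+1}+2\zeta\le\bar\theta .$$
By Weyl's inequality, the $j$th eigenvalue of $\mathbf Y$ is at most $\mu_j+\zeta$, so that of $\widetilde{\mathbf S}$ is at most $\mu_j$. Also $\mathbf D\preceq\widetilde{\mathbf S}$ and $-\mathbf D\preceq U\cdot\mathbf S$. So the $j$th eigenvalues of both $\mathbf D_+$ and $(-\mathbf D)_+$ are at most $\min(\mu_j,\bar\theta)$. This proves the first bound.

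The second follows from Lemma 1 and from $\min(\mu_j,\sigma)\le\nu_j$, which holds because $\theta\ge\min(\mu_1,\sigma)$. ∎

**Remark.** The guarantee covers all rotation-invariant questions simultaneously. For instance, by Weyl's inequality, for every $a\in\mathbb R^K$ each eigenvalue of $\sum_ka_k\widetilde S_k$ is within $\bar\theta\|a\|_1$ of the corresponding eigenvalue of $\sum_ka_kS_k$.

## 5 Lower Bound

### 5.1 Fixing the Frame with Two Classes

Let $q$ be odd. We define two symmetric matrices of order $18q$, with $q\times q$ blocks indexed by $0,\dots,17$. The first is
$$A_1=\mathrm{diag}(18I,19I,\dots,35I).$$
The second, $A_2(H)$, depends on a $q\times q$ matrix $0\preceq H\preceq I$. Its blocks on and above the diagonal are as follows.

- Block $(0,0)$ is $18I+H$, and the other diagonal blocks are $18I$.
- Block $(0,j)$ is $I$ for $1\le j\le17$.
- Block $(j,j+1)$ is $B_j$ for $1\le j\le16$.
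- All other blocks are zero.

The off-diagonal part has operator norm at most $\sqrt{17}+2$. So both matrices lie between $0$ and $36I$.

**Lemma 7.** Let $0\preceq H,H'\preceq I$. Suppose a real matrix $V$ of order $18q$ satisfies
$$\|VA_1-A_1V\|_F\le\eta,\qquad\|VA_2(H)-A_2(H')V\|_F\le\eta,\qquad\|V\|_F^2\ge18q-\eta^2 .$$
Then $\|H-H'\|_F\le C\eta$.

*Proof.* Block $(i,j)$ of $VA_1-A_1V$ is $(j-i)V_{ij}$. So $V$ is within $\eta$ of its block-diagonal part $V^\circ=\mathrm{diag}(V_0,\dots,V_{17})$. Hence $R=V^\circ A_2(H)-A_2(H')V^\circ$ has $\|R\|_F\le73\eta$.

Blocks $(0,j)$ and $(j,j+1)$ of $R$ are $V_0-V_j$ and $V_jB_j-B_jV_{j+1}$. It follows that $\|V_0B_j-B_jV_0\|_F\le C\eta$ for all $j$. By Lemma 4 there is a scalar $t$ with $\|V_0-tI\|_F\le C\eta$, and then also $\|V-tI\|_F\le C\eta$.

Block $(0,0)$ of $R$ is $V_0H-H'V_0$, so $|t|\,\|H-H'\|_F\le C\eta$. If $|t|\ge\frac12$ we are done. Otherwise $18q-\eta^2\le\|V\|_F^2\le9q+C\eta^2$, which gives $\|H-H'\|_F^2\le q\le C\eta^2$. ∎

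The private records go into $H$. The next lemma is proved in Appendix A.

**Lemma 8.** Let $q$ be odd and larger than an absolute constant, and let $0<g\le\omega_q$ with $q\lceil g\rceil\le n$. There is a random list of at most $q\lceil g\rceil$ vectors $x\in\mathcal B_q$ for which $H=\frac1g\sum xx^T$ has the following properties.

1. $\Pr[H\not\preceq I]\le C/q$.
2. If $H'$ is computed from the list under $\rho$-zCDP, or under $(\varepsilon,\delta)$-DP with $\delta\le\frac1{24n}$, then $\Pr[\|H'-H\|_F^2\ge cq]\ge\frac1{24}$.

### 5.2 Optimality for Every Spectrum

**Theorem 2.** Let $K\ge2$. Let $\mu_1\ge\mu_2\ge\dots\ge0$ have sum at most $n$ and at most $\min(n,2d)$ nonzero terms, and define $r$ from $\mu$. Let $\mathcal M$ be $\rho$-zCDP, or $(\varepsilon,\delta)$-DP with $\delta\le\frac1{24n}$. For every $\Phi$ there is a dataset whose $j$th pooled eigenvalue is at most $\mu_j$ for all $j$, and on which
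$$\Pr\big[\mathrm{dist}_\Phi(\mathcal M,\mathbf S)\ge c\|r\|_\Phi\big]\ge c .$$

The spectrum of every two-class dataset meets the conditions on $\mu$.

*Proof.* We may assume $\theta>0$. We use one copy of the construction of Section 5.1 for each scale of $\nu$.

*Scales.* Let $M$ be a large absolute constant, and let $n_t=|\{j:\nu_j\ge4^{-t}\theta\}|$ for integers $t\ge0$. Let $t_1$ be least with $n_{t_1}\ge M$, and let $t_{a+1}$ be least with $n_{t_{a+1}}\ge2n_{t_a}$, for as long as these exist. Put $m_a=n_{t_a}$ and $\gamma_a=4^{-t_a}\theta$. Then:

(a) $m_{a+1}\ge2m_a$, $\gamma_{a+1}\le\gamma_a/4$, and $\gamma_a\le\min(\nu_{m_a},\omega_{m_a})$.

(b) If $j\ge M$ and $\nu_j>0$, some $a$ has $m_a\ge j/2$ and $\gamma_a\ge\nu_j/4$.

The bound by $\omega_{m_a}$ holds because $m_a\ge n_0\ge j^*$. For (b), take the least $t$ with $n_t\ge j$ and the last $a$ with $t_a\le t$.

Let $q_a$ be the largest odd integer not exceeding $m_a/150$, and let $g_a=\gamma_a/300$. Then $q_a\ge m_a/300$, so $g_a\le\omega_{q_a}$.

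*The dataset.* Draw independent matrices $H_a$ from Lemma 8 with parameters $(q_a,g_a)$. Write $H=(H_a)_a$, and define $\mathbf S(H)$ by
$$S_1=\bigoplus_ag_aA_1\oplus0,\qquad S_2(H)=\bigoplus_ag_aA_2(H_a)\oplus0,$$
with the other classes empty. This takes $18\sum_aq_a\le d$ dimensions.

The matrices $S_1$ and $S_2(0)$ come from fixed records: an eigenvalue $\lambda$ needs $\lceil\lambda\rceil$ multiples of its eigenvector. The random lists are added to class 2, each in block 0 of its copy. The number of records is at most
$$\sum_a37q_a\lceil\gamma_a\rceil\le\tfrac14\sum_am_a\lceil\mu_{m_a}\rceil\le\tfrac12\sum_j\lceil\mu_j\rceil\le n,$$
where the second step uses $m_a\ge2m_{a-1}$. We pad with zero vectors.

Let $\mathcal E$ be the event that $H_a\preceq I$ for all $a$. For $M$ large, it fails with probability at most $\sum_aC/q_a\le\frac1{48}$. On $\mathcal E$, the eigenvalues in copy $a$ are at most $36g_a\le\nu_{m_a}$, and copies $1,\dots,a$ together have at most $m_a$ eigenvalues. So the pooled spectrum is dominated by $\nu$, and hence by $\mu$.

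*Decoding.* Choose $H'=(H_a')_a$, with $0\preceq H'_a\preceq I$, to minimize $\mathrm{dist}_\Phi(\mathcal M,\mathbf S(H'))$. Let $U$ attain $\mathrm{dist}_\Phi(\mathbf S(H'),\mathbf S(H))$, and put
$$D_1=US_1-S_1U,\qquad D_2=US_2(H)-S_2(H')U,\qquad\mathbf D=D_1\oplus D_2 .$$
On $\mathcal E$, the triangle inequality gives
$$\|\mathbf D\|_\Phi\le2\,\mathrm{dist}_\Phi(\mathcal M,\mathbf S(H))\qquad\text{and}\qquad\|\mathbf D\|_\Phi\le2\|\nu\|_\Phi.\tag{4}$$

*One scale.* Fix $a$ and assume $\mathcal E$. Form $F_k$ from $D_k$ by keeping only the columns of copy $a$, and dividing the rows of each copy $b$ by $\max(g_a,g_b)$. The unused coordinates count as a copy with $g_b=0$. Then $\mathbf F=F_1\oplus F_2$ satisfies
$$\mathrm{rank}\,\mathbf F\le36q_a,\qquad\|\mathbf F\|_{op}\le72,\qquad s_i(\mathbf F)\le s_i(\mathbf D)/g_a .$$

Let $V$ be the diagonal block of $U$ belonging to copy $a$. The rows of copy $a$ in $F_1$ and $F_2$ are $VA_1-A_1V$ and $VA_2(H_a)-A_2(H'_a)V$.

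The matrix $S_1$ is diagonal. By (a), its entries in copies $a$ and $b\ne a$ differ by at least $\max(g_a,g_b)$. So in the other rows, each entry of $F_1$ is at least as large in absolute value as the corresponding entry of $U$. The squares of these entries of $U$ sum to $18q_a-\|V\|_F^2$.

Lemma 7 therefore applies with $\eta=\|\mathbf F\|_F$. For every $i\ge1$ it gives
$$\|H_a-H'_a\|_F^2\le C\|\mathbf F\|_F^2\le C\big(i-1+q_a\,s_i(\mathbf D)^2/g_a^2\big).$$
The other lists are independent of the $a$th, so $H'_a$ is a private function of the $a$th list, and Lemma 8 applies to it. Hence there is an absolute constant $c_1$ such that
$$\Pr\big[\mathcal E\text{ holds and }s_{\lceil c_1q_a\rceil}(\mathbf D)\ge cg_a\big]\ge\tfrac1{48}.\tag{5}$$

*All scales.* Fix an integer $C_1\ge\max(M,600/c_1)$. Let $\xi_i=s_i(\mathbf D)$ on $\mathcal E$, and $\xi_i=0$ otherwise. Applying (b) with $j=C_1i$ and then (5) gives $\mathbf E\,\xi_i\ge c\,\nu_{C_1i}$ for every $i$. Write $\nu^{\rm tail}=(\nu_j)_{j\ge C_1}$. Jensen's inequality, and splitting the indices by their residues modulo $C_1$, give
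$$\mathbf E\|\xi\|_\Phi\ge c\,\|(\nu_{C_1i})_i\|_\Phi\ge\frac c{C_1}\|\nu^{\rm tail}\|_\Phi .$$

Suppose first that $\|\nu^{\rm tail}\|_\Phi\ge\theta$. Then $\|\nu\|_\Phi\le C_1\|\nu^{\rm tail}\|_\Phi$, so $\mathbf E\|\xi\|_\Phi\ge c\|\nu\|_\Phi$. By (4), $\|\xi\|_\Phi$ never exceeds $2\|\nu\|_\Phi$. So with constant probability, $\mathcal E$ holds and the error of $\mathcal M$ is at least $c\|\nu\|_\Phi\ge c\|r\|_\Phi$. Averaging yields one dataset in $\mathcal E$ as required.

Otherwise $\nu_{C_1}<\theta$, so $j^*<C_1$. With $z=\min(\mu_1,\sigma)$ we get $\|r\|_\Phi\le C_1\theta\le C_1^2z$. Compare the zero dataset with one that has $S_1=ze_1e_1^T$ and $\lceil z\rceil\le\min(n,2\sigma)$ nonzero records. Their tuples are at distance $z$. By group privacy, their output laws satisfy the inequalities of $4$-zCDP or of $(2,\frac13)$-DP. So on one of them the error is at least $z/2$ with constant probability. ∎

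Theorems 1 and 2 determine the optimal trace-sensitive error. Below, the minimax error is the least error that can be guaranteed with probability $1-\beta$, for a sufficiently small constant $\beta$.

**Theorem 3.** Fix $K\ge2$, and let $0<t\le n$. Over datasets with $\mathrm{tr}[\mathbf S]\le t$, the minimax Schatten-$p$ error up to rotation under $\rho$-zCDP is
$$\Theta\big(\theta_0\min(d,t/\theta_0)^{1/p}\big),\qquad\theta_0=\min\big(t,\ (\sigma^2t)^{1/3},\ \sigma\sqrt d\big).$$
In particular, the minimax value of (1) is $\Theta\big(\min\big(\mathrm{tr},\ \mathrm{tr}^{2/3}(\sqrt\rho\,n)^{-1/3},\ d/(\sqrt\rho\,n)\big)\big)$.

*Proof.* We have $\mu_j\le t/j$, and $\mu_j=0$ for $j>Kd$. So $r$ has at most $Kd$ nonzero entries, each of them $O(\theta_0)$, with sum at most $t$. Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 to the sequence with $m=\min(d,\lceil(t/\sigma)^{2/3}\rceil)$ entries equal to $t/m$. ∎

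**Remark.** For $p=1$ the rate is $\min(t,\sigma d^{3/2})$. So the nuclear norm admits no nontrivial dimension-free bound, while every Schatten norm with $p>1$ does.

## 6 Extension to pure-DP

In this section $\sigma=1/\varepsilon$ and $\omega_j=\sigma j$. Two parts of RotateCov change. The shrinkage must be stable in the nuclear norm, and the noise must be calibrated to that norm [HT10, dN25].

### 6.1 Shrinkage and Noise

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f_\tau(x)=x(1-\chi(x/\tau))$ and $f_0(x)=x$. Keep $\tau$ as in (3), but set $T_k=f_\tau(S_k)$.

**Lemma 9.** This $\mathbf T$ has rank less than $2m$, and satisfies $0\preceq\mathbf T\preceq\mathbf S$ and $\|\mathbf S-\mathbf T\|_{op}\le2\mu_{m+1}$. For neighbors, $\|\mathbf T-\mathbf T'\|_*\le C_2$, an absolute constant.

*Proof.* Only the last claim needs an argument. Write $x\chi(x)=\int e^{iux}\varphi(u)\,du$, where $\varphi$ decays rapidly. Duhamel's formula gives $\|e^{iuA}-e^{iuB}\|_*\le|u|\,\|A-B\|_*$ for symmetric $A,B$. Hence
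$$\|f_\tau(\mathbf S)-f_\tau(\mathbf S')\|_*\le\Big(1+\int|u\varphi(u)|\,du\Big)\|\mathbf S-\mathbf S'\|_*\le C .$$
Assume $\tau\ge\tau'$. We have $|\partial_\tau f_\tau(x)|=(x/\tau)^2|\chi'(x/\tau)|\le C$. Both $f_\tau$ and $f_{\tau'}$ vanish on all but $2m$ eigenvalues of $\mathbf S'$. So $\|f_\tau(\mathbf S')-f_{\tau'}(\mathbf S')\|_*\le2m\cdot C/m$. ∎

The next lemma is a version for symmetric matrices of the noise bound in [dN25, dNM26]. A proof is in Appendix B.

**Lemma 10.** Let $W$ be a symmetric $N\times N$ matrix with density proportional to $e^{-\|W\|_*}$. With probability at least $1-\beta$, $\|W\|_{op}\le5N+2\log(2/\beta)$.

### 6.2 Error Bounds

Run RotateCov with the new $\omega_j$ and $T_k$. In step 4, add the noise $2C_2\sigma W_k$, with independent $W_k$ as in Lemma 10. In step 5, use $\zeta=2C_2\sigma(5N+2\log(4K/\beta))$.

**Theorem 4.** This algorithm is $\varepsilon$-DP. With $r_j=\min(\mu_j,j/\varepsilon)$, it satisfies the error bounds of Theorem 1, and Theorem 2 holds for all $\varepsilon$-DP mechanisms. The Schatten-$p$ rate of Theorem 3 holds with $\theta_0=\min(t,\sqrt{\sigma t},\sigma d)$.

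*Proof.* Step 1 is $\frac\varepsilon2$-DP. Couple the isometries as in Lemma 5. Given $\bar Q$, Lemma 9 bounds the ratio of the two densities of $\mathbf Y$ by $e^{\varepsilon/2}$, and averaging preserves this bound.

The error analysis of Theorem 1 goes through with Lemmas 9 and 10 in place of Lemmas 6 and 3. Appendix A proves Lemma 8 for $\varepsilon$-DP with $\omega_q=\sigma q$. Apart from Lemma 8, the proof of Theorem 2 uses only that $\omega_1=\sigma$, that $\omega_j$ is increasing, and that $\omega_j/j$ is nonincreasing. For Theorem 3, take $m=\min(d,\lceil\sqrt{t/\sigma}\rceil)$. ∎

## 7 Extension to Higher Moments

The class means and the higher moments can be included at the same worst-case rate. Let $M_{k,\ell}=\frac1n\sum_{i:y_i=k}X_i^{\otimes\ell}$.

**Theorem 5.** Fix $K,L\ge2$, and let $\sigma\le n$. There is a $\rho$-zCDP mechanism with
$$\mathbf E\min_{U\in O(d)}\sum_{k\le K,\ \ell\le L}\|\widetilde M_{k,\ell}-U^{\otimes\ell}M_{k,\ell}\|_F^2=O\big((\sqrt\rho\,n)^{-2/3}\big).$$
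This is optimal when $d\ge(\sqrt\rho\,n)^{2/3}$.

*Proof.* Optimality follows from Theorem 3. For the upper bound, put $\tau=(\sigma^2n)^{1/3}$.

Consider the map that replaces each singular value $s$ of a matrix $F$ by $(s-\tau)_+$. It is the proximal map of $\tau\|\cdot\|_*$, so it does not increase Frobenius distances. It moves $F$ by at most $\sqrt{\tau\|F\|_*}$. Its value is $PF$ for a contraction $P$ of rank at most $\|F\|_*/\tau$.

Apply this map to the $d\times d^{\ell-1}$ flattenings of $nM_{k,\ell}$, one mode after another. If class $k$ has $n_k$ records, the tensor is at every stage a sum of $n_k$ products of vectors in $\mathcal B_d$. So each flattening has nuclear norm at most $n_k$. The result is $\sum_{i:y_i=k}P_1X_i\otimes\dots\otimes P_\ell X_i$.

The tuple of all results has sensitivity at most $2\sqrt L$ and squared bias $O(n\tau)$. The ranges of all the contractions span a space $\mathcal V$ of dimension at most $L^2n/\tau$. Release the tuple by Lemma 5, with $N=\min(d,\lceil2L^2n/\tau\rceil)$ and noise scale $\sqrt{2L}\,\sigma$.

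For each $\ell$, the embedded tuple $\mathbf T_\ell$ lies in $n\mathcal K$, where $\mathcal K$ is the convex hull of the tensors $e_k\otimes v_1\otimes\dots\otimes v_\ell$ with $v_j\in\mathcal B_N$. Project the noisy tuple $\mathbf T_\ell+\mathbf W$ onto $n\mathcal K$, as in [NTZ13]. The projection $\widehat{\mathbf T}_\ell$ satisfies
$$\|\widehat{\mathbf T}_\ell-\mathbf T_\ell\|_F^2\le\langle\mathbf W,\widehat{\mathbf T}_\ell-\mathbf T_\ell\rangle\le2n\sup_{A\in\mathcal K}\langle\mathbf W,A\rangle .$$
Restricting each $v_j$ to a $\frac1{2L}$-net loses at most a factor 2 and leaves $e^{O(N)}$ tensors. So the supremum has expectation $O(\sigma\sqrt N)=O(\tau)$. The total squared error is $O(n\tau)$, and dividing by $n^2$ finishes the proof. ∎

For $L\ge3$, we do not give a polynomial-time implementation of the final projection.

## A The hard distribution in a fixed frame

We prove Lemma 8. Write $q=2p+1$ with $p\ge1000$, and let $h=\lceil g/100\rceil\le n$.

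Draw a $p\times p$ matrix $\Pi$ with independent entries uniform on $[-1,1]$. Given $\Pi$, draw sign matrices $Z_1,\dots,Z_h$ with independent entries and mean $\Pi$. In the pure-DP version, let all the $Z_i$ instead equal one uniform sign matrix. Let $z_{ij}$ be column $j$ of $Z_i$, and let $\bar Z=\frac1h\sum_iZ_i$. The list consists of
$$x_{ij}=\sqrt{c_2g/h}\;\big(e_j,\ z_{ij}/\sqrt p,\ 0\big),\qquad i\in[h],\ j\in[p],$$
where $c_2\le1/200$ is a small constant. These vectors lie in $\mathcal B_q$.

**Property 1.** We have $\|H\|_{op}\le c_2\big(1+\frac1h\sum_i\|Z_i\|_{op}^2/p\big)$. Each $Z_i$ is marginally a uniform sign matrix. By Lemma 3, $\mathbf E(\|Z_i\|_{op}^2/p-C_3)_+\le C/p$ for an absolute constant $C_3$. By Markov's inequality, the average exceeds $C_3+1$ with probability at most $C/p$. It suffices to take $c_2\le1/(C_3+2)$.

**Property 2.** One off-diagonal block of $H$ is $c_2\bar Z/\sqrt p$. Multiply the same block of $H'$ by $\sqrt p/c_2$ and truncate its entries to $[-1,1]$. Call the result $F$, with columns $F_j$. Let $\alpha\in[0,2]$ be the average absolute entry of $F-\bar Z$. Then $\|H'-H\|_F^2\ge c_2^2\,p\,\alpha^2$. It suffices to show $\mathbf E\alpha\ge\frac16$, since this implies $\Pr[\alpha\ge\frac1{12}]\ge\frac1{24}$.

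*Pure-DP, with $g\le\sigma q$.* Here $\varepsilon h\le p/16$. Resampling column $j$ changes $h$ records and makes $F_j$ independent of the original column $z_j$. Group privacy and Hoeffding's inequality give
$$\Pr[\langle F_j,z_j\rangle\ge p/2]\le e^{p/16}e^{-p/8}.$$
Since $\|F_j-z_j\|_1=p-\langle F_j,z_j\rangle$, we get $\mathbf E\alpha\ge\frac16$.

*zCDP and approximate-DP, with $g\le\sigma\sqrt q$.* Consider one entry, with mean $\pi$, samples $z_1,\dots,z_h$, sample mean $\bar z$ and estimate $f$. Let $\psi(\pi)=\mathbf E[f\mid\pi]$. Differentiating the likelihood and integrating by parts gives
$$\mathbf E\Big[f\sum_i(z_i-\pi)\Big]=\mathbf E[(1-\pi^2)\psi'(\pi)]=2\,\mathbf E[\pi f]\ge\tfrac23-2\,\mathbf E|f-\bar z| .$$
Put $w_{ij}=\langle F_j,z_{ij}-\Pi_j\rangle$. Summing over the entries,
$$\sum_{i,j}\mathbf E\,w_{ij}\ge p^2\big(\tfrac23-2\,\mathbf E\alpha\big).\tag{6}$$

Define $w'$ like $w_{ij}$, but with $F$ computed after the record $x_{ij}$ has been resampled given $\Pi$. Then $\mathbf Ew'=0$ and $\mathbf Ew'^2\le p$. Both variables are at most $2p$ in absolute value.

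Under zCDP, the $\chi^2$-divergence between the two experiments is at most $e^{2\rho}-1$, so $\mathbf Ew_{ij}\le\sqrt{(e^{2\rho}-1)p}$. Under $(\varepsilon,\delta)$-DP, comparing positive and negative parts gives $\mathbf Ew_{ij}\le\sinh(\varepsilon)\sqrt p+4p\delta$. In both cases $\mathbf Ew_{ij}\le3\sqrt p/\sigma+p/(6n)$.

Finally $h\le1+\sigma\sqrt p/50$ and $h\le n$, so (6) gives
$$\tfrac23-2\,\mathbf E\alpha\le\frac{3h}{\sigma\sqrt p}+\frac h{6n}\le\frac13 .\qquad∎$$

## B The operator norm of the pure-DP noise

We prove Lemma 10. The unordered eigenvalues of $W$ have density proportional to $\prod_{i<j}|w_i-w_j|\,e^{-\sum_i|w_i|}$. Condition on all but one of them, with values $a_1,\dots,a_{N-1}$. The remaining one has density proportional to $\phi(x)=e^{-|x|}\prod_j|x-a_j|$. Put $b_j=\max(|a_j|,N)$.

Direct integration shows that the average of $\log|x-a_j|$ over $[-N,N]$ is at least $\log b_j-1$. By Jensen's inequality,
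$$\int\phi\ge2Ne^{-3N/2}\prod_jb_j .$$
Also $|x-a_j|\le b_j(1+|x|/N)\le2b_je^{|x|/(2N)}$. So the conditional density is at most $\frac1{2N}e^{5N/2-|x|/2}$. Integrating over $|x|>t$ and summing over the $N$ eigenvalues gives $\Pr[\|W\|_{op}>t]\le2e^{5N/2-t/2}$. ∎
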